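\documentclass[12pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,theorem}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vare}{\varepsilon}
\newcommand{\Res}{\operatorname*{Res}}
\newcommand{\argmax}{\operatorname*{arg\,max}}
\newcommand{\sd}{\operatorname{sd}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\distr}{\stackrel{\mathcal D}{\longrightarrow}}
\newcommand{\proofstart}{\noindent\textbf{Proof.} }
\newcommand{\proofend}{\hfill\mbox{$\Box$}\medskip}

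\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Cor}[Lem]{Corollary.}

\begin{document}

\begin{center}
{\bfseries\Large Nearly unstable stochastic differential equations\\[2mm]
with an unknown time delay}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Fix a finite signed measure $a$ on $[-1,0]$ which is not concentrated at $0$, and suppose that a solution of
\[
 \dd X(t)=\vartheta\int_{[-1,0]}X(t+ru)\,a(\dd u)\,\dd t+\dd W(t)
\]
is observed up to time $T$. For known $r$, Benke and Pap showed that the limit experiment at an unstable point comes from an Ornstein--Uhlenbeck process, so that the delay disappears. We ask whether it still disappears when $r$ is unknown. For every $a$ and every unstable point with $\vartheta\ne0$, we prove that the limit is the product of an Ornstein--Uhlenbeck experiment and a Brownian change point experiment. The second factor is trivial if and only if $a$ has no atom in $[-1,0)$. Outside an explicit exceptional case, the maximum likelihood estimators of $r$ and $\vartheta$ converge at rate $T$, with all moments, whatever the smoothness of $a$ and the multiplicities of the characteristic roots. The faster rates produced by multiple roots survive for the product $\vartheta r$, but for neither factor. In the exceptional case the rate for $r$ is $\sqrt T$, provided that $a$ has a square integrable density on $[-1,0)$.
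\end{abstract}

\section{Introduction}

Inference for linear stochastic delay differential equations (SDDEs) has developed along two lines. In the first, the delay is known and the equation need not be stable, see Gushchin and K\"uchler \cite{GK99} and Benke and Pap \cite{BP15,BP17,BP21}. In the second, the delay is estimated, but the solution is stationary or the noise is small, see K\"uchler and Kutoyants \cite{KK}, Rei{\ss} \cite{Reiss}, Gushchin and K\"uchler \cite{GK11} and Kutoyants \cite{Kut}.

Our purpose is to estimate the delay of an unstable equation, a problem on which we know of no earlier result. The simplest example is
\begin{equation}\label{point}
 \dd X(t)=\vartheta X(t-r)\,\dd t+\dd W(t).
\end{equation}
For $-\pi/2<\vartheta r<0$ there is a stationary solution. If $\vartheta$ is known, the maximum likelihood estimator (MLE) of $r$ then satisfies
\[
 T(\widehat r_T-r)\distr\argmax_{\beta\in\RR}
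 \Bigl\{|\vartheta|B(\beta)-\frac12\vartheta^2|\beta|\Bigr\}
 \qquad\text{as } T\to\infty,
\]
where $B$ is a two-sided standard Wiener process, see \cite{KK}. This is the limit law of change point problems, see Ibragimov and Has'minskii \cite{IH}, and it is caused by the roughness of the paths. For the location of a distributed delay in a stationary equation, the rate lies between $\sqrt T$ and $T$ according to the smoothness of the delay measure, and a limit exists only under a regular variation condition, see \cite{GK11}.

For $\vartheta r=-\pi/2$, equation \eqref{point} is unstable. If $r$ is known, then $\vartheta$ is estimated at rate $T$, see \cite{GK99}. This time the cause is an undamped oscillation. Benke and Pap \cite{BP17,BP21} treated the unstable points of an arbitrary known delay measure. There the rate is $T^n$, where $n\in\NN$ is determined by the multiplicities of the imaginary characteristic roots, and the limit experiment is generated by a linear equation \emph{without delay}.

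Does the delay still disappear from the limit if its length is not known? For the equation in the abstract we obtain the following answers.
\begin{itemize}
\item A limit experiment exists for every $a$, with no regularity assumption. It has an Ornstein--Uhlenbeck factor and an independent change point factor (Theorem \ref{conv}). It reduces to an Ornstein--Uhlenbeck experiment exactly when $a$ has no atom in $[-1,0)$ (Corollary \ref{iff}).
\item Outside an explicit exceptional case, the MLEs of $\vartheta r$, $r$ and $\vartheta$ converge at the optimal rates $T^n$, $T$ and $T$ (Theorem \ref{MLE}). Thus not knowing $r$ slows down the estimation of $\vartheta$ by the factor $T^{n-1}$.
\item In the exceptional case the MLE of $r$ has rate $\sqrt T$ if $a$ has a square integrable density on $[-1,0)$ (Theorem \ref{exc}). For rougher measures we do not determine the rate at exceptional points.
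\end{itemize}

We split the process into critical modes and a stable remainder, as Chan and Wei \cite{CW} and Jeganathan \cite{Jeg} did for autoregressions, and as was done for SDDEs in \cite{GK99,BP17}. In \cite{BP17} the remainder is negligible. Here it contributes to the limit, and it has to be controlled uniformly in a parameter in which the likelihood need not be differentiable. The passage from likelihood ratios to estimators follows the general scheme of \cite{IH}.

\section{Preliminaries}

Let $a$ be a finite signed measure on $[-1,0]$ with $|a|([-1,0))>0$. Integrals against $a$ extend over $[-1,0]$. We use the parameter $\theta=(\kappa,r)$ with $\kappa:=\vartheta r$, which ranges over a compact rectangle $\Theta\subset\RR\times(0,R]$. The model is
\begin{equation}\label{SDDE}
 \begin{cases}
 \dd X(t)=\frac{\kappa}{r}\int X(t+ru)\,a(\dd u)\,\dd t+\dd W(t), & t\ge0,\\
 X(t)=X_0(t), & t\in[-R,0],
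 \end{cases}
\end{equation}
where $W$ is a standard Wiener process and $X_0$ is a deterministic function, H\"older continuous of some order $\gamma\in(0,1/2]$. The law of $X|_{[-R,T]}$ is denoted by $\PP_{\theta,T}$.

Fix an interior point $\theta_0=(\kappa_0,r_0)$ of $\Theta$ with $\kappa_0\ne0$. (For $\kappa=0$ the law does not depend on $r$.) If $X$ solves \eqref{SDDE}, then $r_0^{-1/2}X(r_0\,\cdot)$ solves an equation of the same form with parameter $(\kappa,r/r_0)$. We therefore choose the unit of time so that $r_0=1$. For general $r_0$, replace $T$, $r$, $\vartheta$ in the results by $T/r_0$, $r/r_0$, $\vartheta r_0$. Unless stated otherwise, $X$ is the solution with parameter $\theta_0$.

For a function $f$ on $[-R,\infty)$ put
\[
 D_\theta f(t):=\frac\kappa r\int f(t+ru)\,a(\dd u)-\kappa_0\int f(t+u)\,a(\dd u),\qquad t\ge0 .
\]
Girsanov's formula, see Liptser and Shiryaev \cite[Section 7.6.4]{LS}, takes the following form.

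\begin{Lem}
The measures $\PP_{\theta,T}$, $\theta\in\Theta$, are equivalent, and
\[
 L_T(\theta):=\log\frac{\dd\PP_{\theta,T}}{\dd\PP_{\theta_0,T}}(X)
 =\int_0^TD_\theta X(t)\,\dd W(t)-\frac12\int_0^T(D_\theta X(t))^2\,\dd t .
\]
\end{Lem}

Let
\[
 A(z):=\int\ee^{zu}\,a(\dd u),\qquad h(z):=z-\kappa_0A(z),
\]
so that $h$ is the characteristic function at $\theta_0$. \emph{Throughout the paper, $\theta_0$ is unstable} in the sense of \cite{BP21}. This means that $A/h$ has no pole with positive real part, and that the finite set $\Pi$ of its poles on $\ii\RR$ is not empty. Since $A/h=(z/h-1)/\kappa_0$, a zero $\lambda\ne0$ of $h$ is a pole of $A/h$ of the same order.

For $\lambda\in\Pi$, let $n_\lambda$ be the order of the pole, and let $c_{\lambda,j}$ be the coefficient of $(z-\lambda)^{-j}$ in the Laurent series of $A/h$. Put
\[
 n:=\max_{\lambda\in\Pi}n_\lambda,\qquad c_\lambda:=c_{\lambda,n}.
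\]
Thus $c_\lambda\ne0$ if and only if $n_\lambda=n$. In the notation of \cite{BP21}, $n=m^*_\vartheta+1$ and $c_\lambda=c_{\vartheta,\lambda,m^*_\vartheta}$.

Take independent processes $\cW_\lambda$, $\lambda\in\Pi$, $\Im\lambda\ge0$, as follows. The process $\cW_0$ is a standard Wiener process, and for $\Im\lambda>0$ the real and imaginary parts of $\sqrt2\,\cW_\lambda$ are independent standard Wiener processes. Put $\cW_{\overline\lambda}:=\overline{\cW_\lambda}$, and let $\cW_{\lambda,1}:=\cW_\lambda$, $\cW_{\lambda,j+1}(s):=\int_0^s\cW_{\lambda,j}(v)\,\dd v$. Let $\cV$ be the real Euclidean space of complex arrays $b=(b_{\lambda,j})_{\lambda\in\Pi,\,1\le j\le n_\lambda}$ with $b_{\overline\lambda,j}=\overline{b_{\lambda,j}}$. For $b,b'\in\cV$ the sum $b\cdot b':=\sum b_{\lambda,j}b'_{\lambda,j}$ is real. Define
\[
 \ell(b):=\sum_{\lambda\in\Pi}\Bigl(\int_0^1\cY_{\lambda,b}\,\dd\overline{\cW_\lambda}
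 -\frac12\int_0^1|\cY_{\lambda,b}|^2\,\dd s\Bigr),\qquad
 \cY_{\lambda,b}:=\sum_{j=1}^{n_\lambda}b_{\lambda,j}\cW_{\lambda,j}.
\]
For a known delay, the limit found by Benke and Pap \cite{BP17,BP21} reads as follows.

\begin{Thm}\label{known}
As $T\to\infty$, the finite dimensional distributions of $(L_T(\kappa_0+\alpha T^{-n},1))_{\alpha\in\RR}$ converge to those of $\bigl(\ell((\alpha c_\lambda\one_{\{j=n\}})_{\lambda,j})\bigr)_{\alpha\in\RR}$.
\end{Thm}

Let $x$ be the fundamental solution at $\theta_0$. It vanishes on $(-\infty,0)$, and satisfies $x(0)=1$ and $x'(t)=\kappa_0\int x(t+u)\,a(\dd u)$ for almost all $t>0$. Its Laplace transform is $1/h$. By the residue expansion \cite[Lemma 1.1]{BP17}, on $[-R,\infty)$ we have
\[
 x=p+q,\qquad p(t):=\sum_{\lambda\in\ii\RR:\,h(\lambda)=0}\ \Res_{z=\lambda}\frac{\ee^{zt}}{h(z)},\qquad q(t)=O(\ee^{-\vare_0t})
\]
for some $\vare_0>0$. The function $p$ is smooth and solves the same equation as $x$. Hence $q$ solves it too, and
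\begin{equation}\label{q}
 q=\one_{[0,\infty)}+q_1,\qquad\text{where $q_1$ is Lipschitz and } q_1'(t)=O(\ee^{-\vare_0t}).
\end{equation}
Put $\phi:=X_0\one_{[-R,0)}$ and $\eta(\dd s):=X_0(0)\delta_0(\dd s)+\kappa_0\int\phi(s+u)\,a(\dd u)\,\dd s$, a finite signed measure on $[0,1]$. Variation of constants gives
\begin{equation}\label{voc}
 X=\phi+x*\dd V,\qquad\text{where}\quad
 (k*\dd V)(t):=\int_{[0,t]}k(t-s)\,(\dd W(s)+\eta(\dd s)).
\end{equation}

From now on $T\ge1$, and $C,c$ are positive constants not depending on $T$ or $\theta$. The symbol $\zeta_T$ stands for non-negative random variables, not depending on $\theta$, such that $\limsup_{T\to\infty}\EE\zeta_T^k<\infty$ for every $k\in\NN$. All three may change from line to line. We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for norms and the inner product in the time variable, and $\sd$ for the standard deviation.

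We need two facts on Gaussian polynomials. First, let $\Gamma_i(t)=\int_0^tk_i(t-s)\,\dd W(s)+m_i(t)$, $i=1,2$, with deterministic $k_i,m_i\in L^2[0,T]$. Then, on $[0,T]$,
\begin{equation}\label{gauss}
 \begin{aligned}
 \EE\langle\Gamma_1,\Gamma_2\rangle&=\int_0^T(T-t)k_1(t)k_2(t)\,\dd t+\langle m_1,m_2\rangle,\\
 \sd\langle\Gamma_1,\Gamma_2\rangle&\le\sqrt{2T}\,\|k_1\|_2\|k_2\|_1+\|k_1\|_1\|m_2\|_2+\|k_2\|_1\|m_1\|_2 .
 \end{aligned}
\end{equation}
Indeed, let $K_i$ be convolution with $k_i$. The variance is at most $2\|K_1^*K_2\|_{\rm HS}^2+\|K_1^*m_2+K_2^*m_1\|_2^2$, and we have $\|K_i\|_{\rm HS}\le\sqrt T\|k_i\|_2$ and $\|K_i\|_{\rm op}\le\|k_i\|_1$.

Second, all $L^k(\PP)$-norms, $1\le k<\infty$, are equivalent on the sum $\mathcal P_2$ of the Wiener chaoses of orders $0$, $1$ and $2$, see Janson \cite[Theorem 3.50]{Jan}. This has the following standard consequence.

\begin{Lem}\label{chain}
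Let $K\ni0$ be a compact rectangle in $\RR^2$, and let $\gamma\le H\le1$ and $H'>H$. Suppose that $Z(v)\in\mathcal P_2$ for $v\in K$, $Z(0)=0$, and
\[
 \|Z(v)-Z(v')\|_{L^2(\PP)}\le C(|v-v'|^\gamma+|v-v'|^H).
\]
Then $Z$ has a continuous version. Its H\"older constant of order $\gamma/2$ on $K\cap\{|v|\le M\}$ and the variable $\sup_{v\in K}|Z(v)|/(1+|v|)^{H'}$ have $k$-th moments bounded in terms of $k,C,\gamma,H,H',M$ only.
\end{Lem}

\proofstart
Extend $Z$ to $\RR^2$ by composing it with the nearest point projection onto $K$. Equivalence of norms and Kolmogorov's criterion give the continuous version and the bound on the H\"older constant. The same argument, applied to $2^{-iH}Z(2^iv)$ on the unit disc, bounds the $L^k(\PP)$-norm of $\sup_{|v|\le2^i}|Z(v)|$ by $C_k2^{iH}$. Multiply by $2^{-iH'}$ and sum over $i\ge0$.
\proofend

\section{Nearly unstable models with unknown delay}

For $w=(\alpha,\beta)\in\RR^2$, define the local alternatives
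\begin{equation}\label{local}
 \theta_T(w):=(\kappa_0+\alpha T^{-n},\,1+\beta T^{-1}).
\end{equation}
We first construct the limit experiment. Let $b_\infty(w)\in\cV$ have the components
\[
 b^\infty_{\lambda,j}(w):=\alpha c_\lambda\one_{\{j=n\}}-\binom{n_\lambda}{j}(\beta\lambda)^j .
\]
For each $\lambda\in\Pi$ with $\Im\lambda\ge0$, consider on $[0,1]$ the system without delay
\begin{equation}\label{OU}
 \begin{cases}
 \dd\cX_{\lambda,1}(s)=\sum_{j=1}^{n_\lambda}b^\infty_{\lambda,j}(w)\,\cX_{\lambda,j}(s)\,\dd s+\dd\cW_\lambda(s),\\[1mm]
 \dd\cX_{\lambda,j}(s)=\cX_{\lambda,j-1}(s)\,\dd s,\qquad 2\le j\le n_\lambda,
 \end{cases}
\end{equation}
started from zero. Symbolically, it is the equation
\[
 \Bigl(\Bigl(\frac{\dd}{\dd s}+\beta\lambda\Bigr)^{n_\lambda}-\alpha c_\lambda\Bigr)\cX_{\lambda,n_\lambda}=\dot\cW_\lambda .
\]
Next, let $B$ be a two-sided standard Wiener process independent of the $\cW_\lambda$. Its covariance is $\beta\sqcap s:=\frac12(|\beta|+|s|-|\beta-s|)$. Put
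\begin{equation}\label{CP}
 \sigma:=|\kappa_0|\Bigl(\sum_{u\in[-1,0)}|u|\,a(\{u\})^2\Bigr)^{1/2},\qquad
 \cZ(s):=\sigma\,(\beta\sqcap s)+B(s),\quad s\in\RR .
\end{equation}
If $\sigma>0$, then $\beta$ is a change point of the drift of $\cZ$.

Let $\QQ_w$ be the joint law of the solutions of \eqref{OU} and of $\cZ$. Apply Girsanov's formula to \eqref{OU}, as in \cite[Section 3]{BP21}, and the Cameron--Martin formula to $\cZ$. It follows that the measures $\QQ_w$ are equivalent and that, under $\QQ_0$,
\begin{equation}\label{L}
 L(w):=\log\frac{\dd\QQ_w}{\dd\QQ_0}=\ell(b_\infty(w))+\sigma B(\beta)-\frac12\sigma^2|\beta| .
\end{equation}
We always use the continuous version of $L_T$, which exists by Lemma \ref{dec} below.

\begin{Thm}\label{conv}
For every $w_0\in\RR^2$ and every compact $K\subset\RR^2$, the law of $(L_T(\theta_T(w)))_{w\in K}$ under $\PP_{\theta_T(w_0),T}$ converges weakly in $C(K)$, as $T\to\infty$, to the law of $(L(w))_{w\in K}$ under $\QQ_{w_0}$. The families $(\PP_{\theta_T(w_0),T})_T$ and $(\PP_{\theta_0,T})_T$ are mutually contiguous. In particular, the experiments $\{\PP_{\theta_T(w),T}\}$ converge weakly to $\{\QQ_w:w\in\RR^2\}$.
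\end{Thm}

By an \emph{Ornstein--Uhlenbeck experiment} we mean the observation on $[0,1]$ of a finite dimensional process $\dd\cX=(\mathbf A+\mathbf\Sigma\mathbf H(w))\cX\,\dd s+\mathbf\Sigma\,\dd\cW$, $\cX(0)=0$. Here $\mathbf A$ and $\mathbf\Sigma$ are fixed matrices, $\mathbf\Sigma$ is injective, and $\mathbf H$ is an arbitrary matrix function.

\begin{Cor}\label{iff}
The experiment $\{\QQ_w:w\in\RR^2\}$ is equivalent to an Ornstein--Uhlenbeck experiment if and only if $a$ has no atom in $[-1,0)$.
\end{Cor}

\proofstart
If $\sigma=0$, then $\cZ$ can be discarded, and \eqref{OU} has the required form in real coordinates. Conversely, by Girsanov's formula, the log-likelihood ratios of an Ornstein--Uhlenbeck experiment span a finite dimensional space of random variables. This property depends only on their joint laws, so it is preserved by equivalence. If $\sigma>0$, it fails for \eqref{L}, because the $\ell(b)$ and the constants span a finite dimensional space, while the $B(\beta)$, $\beta\ne0$, are linearly independent.
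\proofend

Setting $\beta=0$ returns Theorem \ref{known}, which involves only the poles of maximal order. In \eqref{L}, every non-zero pole is present. If one of them is multiple, then $\ell(b_\infty(w))$ has degree at least four in $\beta$, so the limit is not quadratic even for smooth $a$.

For equation \eqref{point} we have $a=\delta_{-1}$, $\kappa_0=-\pi/2$, $\Pi=\{\pm\ii\pi/2\}$, $n=1$, $c_{\ii\pi/2}=-2\ii/(2+\ii\pi)$ and $\sigma=\pi/2$. For the uniform delay of \cite{BP15}, $a$ is Lebesgue measure, $\kappa_0=-\pi^2/2$, $\Pi=\{\pm\ii\pi\}$, $n=1$, $c_{\ii\pi}=-4\ii/(4\pi+\ii\pi^2)$ and $\sigma=0$.

Non-zero poles of arbitrarily high order also occur. The zeros of $E_k(z):=1+k(\ee^{-z}-\ee^{-2z})/z$ in $\{\Re z\ge0\}$ satisfy $|z|\le2k$, and there are none for $0<k<1$. As $k$ grows, imaginary zeros first appear for $k=2\pi/(3\sqrt3)$, at $\pm2\pi\ii/3$. For this $k$ and any $m\in\NN$, the function $h(z)=(z+1)E_k(z/(2m))^m$ has the form $z-A(z)$. It defines an unstable point with $0\notin\Pi$ and $n\ge m$.

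The proof of Theorem \ref{conv} rests on three lemmas. The first describes the critical part $D_\theta p$ of the kernel $D_\theta x$, and the second the remainder $g_\theta:=D_\theta q$.

\begin{Lem}\label{crit}
There is a smooth map $b:\Theta\to\cV$ such that
\[
 D_\theta p(t)=\sum_{\lambda\in\Pi}\sum_{j=1}^{n_\lambda}b_{\lambda,j}(\theta)\frac{t^{j-1}}{(j-1)!}\ee^{\lambda t}.
\]
With $\delta:=r-1$ we have, uniformly on $\Theta$,
\begin{equation}\label{b}
 b_{\lambda,j}(\theta)=(\kappa-\kappa_0)c_{\lambda,j}
 -\frac{\kappa}{\kappa_0}\Bigl[\binom{n_\lambda}{j}(\lambda\delta)^j+O(|\delta|^{j+1})\Bigr].
\end{equation}
For $\lambda=0$ the bracket vanishes identically.
\end{Lem}

\proofstart
The function $D_\theta p(t)$ is the sum of the residues of $\ee^{zt}F_\theta(z)$ on $\ii\RR$, where
\begin{equation}\label{F}
 F_\theta(z):=\frac{\frac\kappa rA(rz)-\kappa_0A(z)}{h(z)}
 =(\kappa-\kappa_0)\frac{A(z)}{h(z)}+\frac{\kappa}{\kappa_0}\Bigl(1-\frac{h(rz)}{rh(z)}\Bigr).
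\end{equation}
The quotient $h(rz)/h(z)$ is regular at $0$. So the imaginary poles of $F_\theta$ lie in $\Pi$ and have order at most $n_\lambda$. Let $b_{\lambda,j}(\theta)$ be the coefficient of $(z-\lambda)^{-j}$, which is smooth in $\theta$ by Cauchy's formula. For $\lambda\ne0$ write $h(z)=(z-\lambda)^{n_\lambda}h_\lambda(z)$ with $h_\lambda(\lambda)\ne0$. Then
\[
 \frac{h(rz)}{rh(z)}=\Bigl(r+\frac{\lambda\delta}{z-\lambda}\Bigr)^{n_\lambda}\frac{h_\lambda(rz)}{rh_\lambda(z)} .
\]
The last factor is holomorphic and equal to $1+O(|\delta|)$ on a fixed disc around $\lambda$. The binomial theorem now gives \eqref{b}.
\proofend

\begin{Lem}\label{rem}
Put $d_\theta:=g_\theta*\eta+D_\theta\phi$. For $\theta=(\kappa,r)$ and $\theta'=(\kappa',r')$ in $\Theta$, with norms over $[0,\infty)$,
\begin{equation}\label{gb}
 \int_0^\infty(1+t)\bigl(|g_\theta-g_{\theta'}|+|g_\theta-g_{\theta'}|^2\bigr)\,\dd t\le C|\theta-\theta'|,\qquad
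 \|d_\theta-d_{\theta'}\|_2\le C|\theta-\theta'|^\gamma .
\end{equation}
Moreover, $g_{\theta_0}=d_{\theta_0}=0$, and
\begin{equation}\label{atoms}
 \|g_\theta-g_{\theta'}\|_2^2=\sigma^2|r-r'|+o(|\theta-\theta'|)\qquad\text{as }\theta,\theta'\to\theta_0 .
\end{equation}
\end{Lem}

\proofstart
Let $r\le r'$ and $I_u:=[r|u|,r'|u|)$. By \eqref{q},
\[
 g_\theta(t)-g_{\theta'}(t)=\frac\kappa r\chi(t)+O(|\theta-\theta'|\ee^{-\vare_0t}),\qquad
 \chi(t):=\int\one_{I_u}(t)\,a(\dd u).
\]
The function $\chi$ vanishes outside $[0,R]$, and $|\chi|\le C$, $\|\chi\|_1\le C(r'-r)$. This proves the first bound in \eqref{gb}. It also gives
\[
 \|g_\theta-g_{\theta'}\|_2^2=\frac{\kappa^2}{r^2}\iint\operatorname{Leb}(I_u\cap I_v)\,a(\dd u)\,a(\dd v)+O(|\theta-\theta'|^2).
\]
For $r<r'$, the ratio $\operatorname{Leb}(I_u\cap I_v)/(r'-r)$ is at most $1$, and it tends to $|u|\one_{\{u=v\}}$ as $r,r'\to1$. Dominated convergence yields \eqref{atoms}, as in Wiener's lemma on the atoms of a measure.

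Finally, $\|(g_\theta-g_{\theta'})*\eta\|_2\le C|\theta-\theta'|^{1/2}$. The function $\phi$ has compact support and is H\"older continuous apart from one jump, so $\|\phi(\cdot+ru)-\phi(\cdot+r'u)\|_2\le C|r-r'|^\gamma$. Minkowski's inequality gives the second bound in \eqref{gb}.
\proofend

Let $b_T(\theta)$ and $u_T(t)$ be the elements of $\cV$ with components
\[
 T^jb_{\lambda,j}(\theta)\qquad\text{and}\qquad T^{-j}\frac{t^{j-1}}{(j-1)!}\ee^{\lambda t},
\]
respectively. Then $|u_T|\le C/T$ and $|u_T*\eta|\le C/T$ on $[0,T]$. Put $U_T:=u_T*\dd V$. By \eqref{voc}, the stochastic Fubini theorem and Lemma \ref{crit},
\[
 D_\theta X=b_T(\theta)\cdot U_T+G_\theta,\qquad
 G_\theta(t):=\int_0^tg_\theta(t-s)\,\dd W(s)+d_\theta(t).
\]
Consequently,
\begin{equation}\label{split}
 L_T(\theta)=\ell_T(b_T(\theta))-b_T(\theta)\cdot C_T(\theta)+N_T(\theta),
\end{equation}
where
\begin{gather*}
 \ell_T(b):=b\cdot\int_0^TU_T\,\dd W-\frac12\int_0^T(b\cdot U_T)^2\,\dd t,\qquad
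 C_T(\theta):=\int_0^TU_TG_\theta\,\dd t,\\
 N_T(\theta):=\int_0^TG_\theta\,\dd W-\frac12\int_0^TG_\theta^2\,\dd t .
\end{gather*}

\begin{Lem}\label{dec}
The fields $C_T$ and $N_T$, and hence $L_T$, have continuous versions on $\Theta$. We have
\begin{gather}
 \Bigl|\int_0^TU_T\,\dd W\Bigr|+\int_0^T|U_T|^2\,\dd t\le\zeta_T,\qquad
 |C_T(\theta)|\le\zeta_T|\theta-\theta_0|^{\gamma/2},\label{CT}\\
 \EE N_T(\theta)=-\frac T2\|g_\theta\|_2^2+O(|\theta-\theta_0|^{2\gamma}),\label{EN}\\
 \sd\bigl(N_T(\theta)-N_T(\theta')\bigr)\le C\bigl(\sqrt T\,\|g_\theta-g_{\theta'}\|_2+|\theta-\theta'|^\gamma\bigr).\label{sdN}
\end{gather}
\end{Lem}

\proofstart
All the variables involved belong to $\mathcal P_2$. The first bound in \eqref{CT} follows from $\EE\int_0^T|U_T|^2\,\dd t\le C$. Apply \eqref{gauss} with $\Gamma_1$ the real or imaginary part of a component of $U_T$, and with $\Gamma_2=G_\theta-G_{\theta'}$. Using $|u_T|\le C/T$ and \eqref{gb}, we obtain
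\[
 \|C_T(\theta)-C_T(\theta')\|_{L^2(\PP)}\le C(\|g_\theta-g_{\theta'}\|_1+\|d_\theta-d_{\theta'}\|_2)\le C|\theta-\theta'|^\gamma .
\]
Lemma \ref{chain} on the fixed rectangle $\Theta-\theta_0$ gives the claims about $C_T$.

Formula \eqref{EN} follows from the first line of \eqref{gauss} and from \eqref{gb}. To get \eqref{sdN}, use It\^o's isometry for the stochastic integral, and use \eqref{gauss} with $\Gamma_1=G_\theta-G_{\theta'}$ and $\Gamma_2=G_\theta+G_{\theta'}$ for the other term. Since $\EE N_T$ is continuous, Lemma \ref{chain} provides a continuous version of $N_T$.
\proofend

\noindent\textbf{Proof of Theorem \ref{conv}.}
First let $w_0=0$. By \eqref{b}, and by \eqref{atoms} with polarization,
\begin{equation}\label{limits}
 b_T(\theta_T(w))\to b_\infty(w),\qquad
 T\langle g_{\theta_T(w)},g_{\theta_T(w')}\rangle\to\sigma^2(\beta\sqcap\beta')
\end{equation}
locally uniformly in $w$ and $w'=(\alpha',\beta')$. By \eqref{CT}, the middle term of \eqref{split} at $\theta_T(w)$ tends to zero in probability, uniformly on $K$.

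For $s\in[0,1]$ consider the continuous martingales
\[
 \cW^T_\lambda(s):=T^{-1/2}\int_0^{Ts}\ee^{-\lambda t}\,\dd W(t),\qquad
 M^T_w(s):=\int_0^{Ts}G_{\theta_T(w)}\,\dd W .
\]
Their quadratic covariations satisfy, in $L^2(\PP)$,
\begin{align*}
 [\cW_\lambda^T,\overline{\cW^T_{\lambda'}}](s)&=\int_0^s\ee^{(\lambda'-\lambda)Tv}\,\dd v\to s\one_{\{\lambda=\lambda'\}},\\
 [\cW_\lambda^T,M_w^T](s)&=T^{-1/2}\int_0^{Ts}\ee^{-\lambda t}G_{\theta_T(w)}(t)\,\dd t\to0,\\
 [M_w^T,M_{w'}^T](s)&=\int_0^{Ts}G_{\theta_T(w)}G_{\theta_T(w')}\,\dd t\to s\,\sigma^2(\beta\sqcap\beta').
\end{align*}
For the second line, \eqref{gauss} with $k_1=0$ gives the bound $C(\|g_{\theta_T(w)}\|_1+\|d_{\theta_T(w)}\|_2)$. In the third line, the mean converges by \eqref{gauss}, \eqref{gb} and \eqref{limits}. The standard deviation tends to zero, because $\sqrt T\|g_{\theta_T(w)}\|_2$ is bounded while the $L^1$-norms of both kernels tend to zero.

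Continuous martingales starting from zero, whose covariations converge in probability to deterministic linear functions, converge in law to the Wiener process with these covariations, see Ethier and Kurtz \cite[Theorem 7.1.4]{EK}. Hence, for any finite set of values of $w$,
\[
 \bigl((\cW_\lambda^T)_\lambda,(M^T_w(1))_w\bigr)\distr\bigl((\cW_\lambda)_\lambda,(\sigma B(\beta))_w\bigr),
\]
with $B$ independent of the $\cW_\lambda$. Note that $N_T(\theta_T(w))=M_w^T(1)-\frac12[M_w^T,M_w^T](1)$.

Let $\cW^T_{\lambda,j}$ be the $(j-1)$-fold integral of $\cW_\lambda^T$. The term $u_T*\eta$ of $U_T$ has $L^2[0,T]$-norm $O(T^{-1/2})$ and can be neglected. The $(\lambda,j)$ component of the remaining term at time $Ts$ is $T^{-1/2}\ee^{\lambda Ts}\cW^T_{\lambda,j}(s)$. So, up to $o_\PP(1)$ and constant factors, the coefficients of the quadratic polynomial $\ell_T$ are
\[
 \int_0^1\cW^T_{\lambda,j}\,\dd\overline{\cW^T_\lambda}\qquad\text{and}\qquad
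 \int_0^1\ee^{(\lambda-\lambda')Ts}\,\cW^T_{\lambda,j}(s)\overline{\cW^T_{\lambda',j'}(s)}\,\dd s .
\]
In the first expression, integrand and integrator converge jointly, and the integrators are martingales with uniformly bounded quadratic variation. Hence the integrals converge jointly with them, see Kurtz and Protter \cite[Theorem 2.2]{KuP}. For $\lambda=\lambda'$, the second expression is a continuous functional of $\cW_\lambda^T$. For $\lambda\ne\lambda'$ it tends to zero in probability, since the Riemann--Lebesgue lemma holds uniformly on compact subsets of $C[0,1]$. Thus the coefficients of $\ell_T$ converge to those of $\ell$, jointly with the $M_w^T(1)$. By \eqref{split}, the finite dimensional distributions of $L_T\circ\theta_T$ converge to those of \eqref{L}.

The first term of \eqref{split} is tight in $C(K)$ by \eqref{limits}. The mean of $N_T\circ\theta_T$ converges uniformly on $K$ by \eqref{EN} and \eqref{limits}. By \eqref{sdN} and \eqref{gb}, the increments of its centred part have $L^2(\PP)$-norm at most $C(|w-w'|^{1/2}+|w-w'|^\gamma)$, so this part is tight by Lemma \ref{chain}. This settles the case $w_0=0$.

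Since $\ee^{L(w_0)}$ is positive and has mean one under $\QQ_0$, Le Cam's first lemma gives mutual contiguity. His third lemma then gives the convergence under $\PP_{\theta_T(w_0),T}$, see van der Vaart and Wellner \cite[Section 3.10]{VW}.
\proofend

\section{Asymptotics of the maximum likelihood estimators}

Let $\widehat\theta_T=(\widehat\kappa_T,\widehat r_T)$ be any measurable maximizer of $L_T$ over $\Theta$, and put $\widehat\vartheta_T:=\widehat\kappa_T/\widehat r_T$. Changing the reference measure adds to $L_T$ a term free of $\theta$, so the set of maximizers depends on the observations only.

We call $\theta_0$ \emph{exceptional} if $\sigma=0$ and one of the following holds:
\begin{itemize}
\item[(E1)] $\Pi=\{0\}$, in which case we put $\rho:=0$;
\item[(E2)] $n=1$, and there is $\rho\in\RR$ such that $\lambda=\rho c_\lambda$ for all $\lambda\in\Pi$.
\end{itemize}
At such a point, $\QQ_w$ depends on $w$ only through $\alpha-\rho\beta$, so $\beta$ is not identifiable in the limit. If $n=1$ and $\lambda\ne0$, then $c_\lambda$ is the derivative of the root $\lambda$ with respect to $\kappa$. Thus (E2) fails as soon as one non-zero root crosses the imaginary axis transversally. None of the examples in Section 3 is exceptional.

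To localize the MLE we need an upper bound for $L_T$ on the whole of $\Theta$. We begin with the quadratic part of $\ell_T$.

\begin{Lem}\label{gram}
Let $\mu_T:=\min\{\int_0^T(b\cdot U_T)^2\,\dd t:b\in\cV,\ |b|=1\}$. Then $\limsup_{T\to\infty}\EE\mu_T^{-k}<\infty$ for all $k\in\NN$.
\end{Lem}

\proofstart
Fix $m\in\NN$ and a unit vector $b$, and cut $[0,T]$ into $m$ equal intervals. Given the past, the restriction of $b\cdot U_T$ to one of them is a Gaussian element of $L^2$. The trace of its covariance is
\[
 \int_0^{T/m}\Bigl(\frac Tm-t\Bigr)(b\cdot u_T(t))^2\,\dd t
 \to\sum_{\lambda\in\Pi}\int_0^{1/m}\Bigl(\frac1m-s\Bigr)\Bigl|\sum_jb_{\lambda,j}\frac{s^{j-1}}{(j-1)!}\Bigr|^2\dd s .
\]
The limit is a positive definite form in $b$. So for $T\ge T_m$ the trace is at least some $c_m>0$, uniformly in $b$.

A Gaussian element $\Gamma$ with arbitrary mean and covariance eigenvalues $\nu_i$ satisfies
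\[
 \EE\ee^{-\|\Gamma\|^2/\vare}\le\prod_i(1+2\nu_i/\vare)^{-1/2}\le\Bigl(2\sum_i\nu_i/\vare\Bigr)^{-1/2}.
\]
Conditioning successively, we obtain $\PP(\int_0^T(b\cdot U_T)^2\,\dd t\le4\vare)\le C_m\vare^{m/2}$.

For $\vare<1$, take an $\vare$-net of the unit sphere with at most $C\vare^{-\dim\cV}$ points. If $\mu_T\le\vare$ and $\int_0^T|U_T|^2\,\dd t\le1/\vare$, then $\int_0^T(b\cdot U_T)^2\,\dd t\le4\vare$ for some $b$ in the net. Together with \eqref{CT}, this gives $\PP(\mu_T\le\vare)\le C_m\vare^{m/2-\dim\cV}$ for all $\vare<1$ and $T\ge T_m$. Since $m$ is arbitrary, the claim follows.
\proofend

By \eqref{split} and \eqref{CT}, we have $L_T\le\zeta_T|b_T|-\frac12\mu_T|b_T|^2+N_T$. Now use the inequality $(\zeta+1)y-\frac12\mu y^2\le(\zeta+1)^2/(2\mu)$, Lemma \ref{gram} and \eqref{EN}. Whether or not $\theta_0$ is exceptional, we get
\begin{equation}\label{pre}
 L_T(\theta)\le\zeta_T-|b_T(\theta)|-\frac T2\|g_\theta\|_2^2+|N_T(\theta)-\EE N_T(\theta)|,\qquad\theta\in\Theta .
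\end{equation}
Moreover,
\begin{equation}\label{ident}
 b(\theta)=0\ \text{ and }\ \|g_\theta\|_2=0\qquad\text{only if}\qquad\theta=\theta_0 .
\end{equation}
Indeed, in that case $D_\theta x=0$ almost everywhere, so its Laplace transform \eqref{F} vanishes. Then the image of $\frac\kappa ra$ under $u\mapsto ru$ equals $\kappa_0a$. Comparing the left endpoints of the supports gives $r=1$, and hence $\kappa=\kappa_0$.

\begin{Lem}\label{global}
If $\theta_0$ is not exceptional, then
\[
 L_T(\theta_T(w))\le\zeta_T-c\,(|\alpha|^{1/n}+|\beta|)\qquad\text{for all $w$ with }\theta_T(w)\in\Theta .
\]
\end{Lem}

\proofstart
We first show that
\begin{equation}\label{sep}
 |b(\theta)|+\|g_\theta\|_2^2\ge c\,|\theta-\theta_0|,\qquad\theta\in\Theta .
\end{equation}
Suppose that the left side is $o(|\theta-\theta_0|)$ along some sequence in $\Theta\setminus\{\theta_0\}$. By compactness and \eqref{ident}, the sequence tends to $\theta_0$. We may assume that $(\theta-\theta_0)/|\theta-\theta_0|$ tends to a unit vector $(v_1,v_2)$. By \eqref{b} and \eqref{atoms},
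\[
 \sigma^2|v_2|=0,\qquad v_1c_{\lambda,j}=v_2n_\lambda\lambda\one_{\{j=1\}}\quad\text{for all }\lambda,j .
\]
Some $c_\lambda$ is non-zero, so $v_2\ne0$ and $\sigma=0$. If $n=1$, then (E2) holds with $\rho=v_1/v_2$. If $n\ge2$, then $j=n$ gives $v_1=0$, and $j=1$ gives (E1). This contradiction proves \eqref{sep}.

By \eqref{sdN} and \eqref{gb}, Lemma \ref{chain} applies to $N_T-\EE N_T$ in the variable $v=T(\theta-\theta_0)$, with $H=1/2$. Hence
\[
 |N_T(\theta)-\EE N_T(\theta)|\le\zeta_T(1+T|\theta-\theta_0|)^{2/3}.
\]
Insert this in \eqref{pre}, and use $|b_T|\ge T|b|$, \eqref{sep} and Young's inequality. We obtain
\[
 L_T(\theta)\le\zeta_T-c\,(|b_T(\theta)|+T|\theta-\theta_0|).
\]
For $\theta=\theta_T(w)$ we have $|\beta|\le T|\theta-\theta_0|$. Finally, \eqref{b} with $j=n_\lambda=n$ gives $|\alpha|\le C(|b_T(\theta)|+|\beta|^n)$, so that $|\alpha|^{1/n}\le C(1+|b_T(\theta)|+|\beta|)$.
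\proofend

The field $L$ is in general neither concave nor Gaussian, so the uniqueness of its maximizer needs a proof. In the last case below we differentiate with respect to the noise, an idea taken from Cox \cite{Cox}.

\begin{Lem}\label{unique}
If $\theta_0$ is not exceptional, then $L$ almost surely attains its maximum at a unique point $\widehat w=(\widehat\alpha,\widehat\beta)$.
\end{Lem}

\proofstart
By Theorem \ref{conv} and Lemma \ref{global}, the variables $\max_{|w|\le M}\{L(w)+c(|\alpha|^{1/n}+|\beta|)\}$, $M\in\NN$, are tight. They increase with $M$, so they are almost surely bounded. Hence $L(w)\to-\infty$ as $|w|\to\infty$, and the maximum is attained. For every $\beta$, the field $L$ is a quadratic polynomial in $\alpha$ with leading coefficient $-\frac12\sum_\lambda|c_\lambda|^2\int_0^1|\cW_{\lambda,n}|^2\,\dd s<0$. So it suffices to show that all maximizers have the same $\beta$.

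\emph{Case $\sigma>0$.} Given the $\cW_\lambda$, the process $\beta\mapsto\max_\alpha L(\alpha,\beta)$ is continuous and Gaussian, and its increments between distinct points have positive variance. Such a process almost surely has at most one maximizer, see Kim and Pollard \cite[Lemma 2.6]{KP}.

\emph{Case $\sigma=0$, $n=1$.} Here $L$ is a quadratic polynomial in $w$. Its quadratic part is $-\frac12\sum_\lambda|\alpha c_\lambda-\beta\lambda|^2\int_0^1|\cW_\lambda|^2\,\dd s$, which is negative definite because (E2) fails.

\emph{Case $\sigma=0$, $n\ge2$.} Since (E1) fails, we can fix $\lambda\in\Pi$ with $\Im\lambda>0$. Write $\cW:=\cW_\lambda$ and
\[
 k_w(s):=\sum_{j=1}^{n_\lambda}b^\infty_{\lambda,j}(w)\frac{s^{j-1}}{(j-1)!},\qquad
 \cY_w(s):=\int_0^sk_w(s-v)\,\dd\cW(v).
\]
The pair $\lambda,\overline\lambda$ contributes $2\Re\int_0^1\cY_w\,\dd\overline\cW-\int_0^1|\cY_w|^2\,\dd s$ to $L(w)$. Let $f$ be a polynomial with coefficients in $\mathbb Q+\ii\mathbb Q$, and let $y\in\RR$. Replacing $\cW$ by $\cW+y\int_0^\cdot f$ turns $L(w)$ into
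\[
 L^y(w)=L(w)+2y\Re\int_0^1\overline{f(v)}\,\Psi_w(v)\,\dd v+y^2Q_f(w),
\]
where $Q_f$ is a deterministic polynomial and
\[
 \Psi_w(v):=\cY_w(v)+\int_v^1\overline{k_w(s-v)}\,\dd\cW(s)-\int_v^1\overline{k_w(s-v)}\,\cY_w(s)\,\dd s .
\]

For $M\in\NN$, the function $\Phi(y):=\max_{|w|\le M}L^y(w)$ is locally Lipschitz, hence differentiable almost everywhere. By Fubini's theorem, it is almost surely differentiable at some fixed $y_0$. By the Cameron--Martin theorem, the laws of $\Phi(y_0+\cdot)$ and $\Phi$ are equivalent. So $\Phi$ is almost surely differentiable at $0$, simultaneously for all $f$ and $M$.

If $w$ maximizes $L$ and $|w|\le M$, then $\Phi(y)\ge L^y(w)$ with equality at $y=0$. Therefore $\Phi'(0)=2\Re\int_0^1\overline f\,\Psi_w\,\dd v$. Since this holds for all $f$ and all large $M$, any two maximizers $w,w'$ satisfy $\Psi_w=\Psi_{w'}$. Integration by parts shows that, up to a $C^1$ function, $\Psi_w$ equals
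\[
 \bigl(k_w(0)-\overline{k_w(0)}\bigr)\cW=-2n_\lambda\lambda\beta\,\cW .
\]
As $\cW$ is not $C^1$, we conclude that $\beta=\beta'$.
\proofend

We can now describe the MLE.

\begin{Thm}\label{MLE}
Suppose that $\theta_0$ is not exceptional, and let $w_0\in\RR^2$. Under $\PP_{\theta_T(w_0),T}$,
\[
 \bigl(T^n(\widehat\kappa_T-\kappa_0),\ T(\widehat r_T-1),\ T(\widehat\vartheta_T-\kappa_0)\bigr)
 \distr\bigl(\widehat\alpha,\ \widehat\beta,\ \one_{\{n=1\}}\widehat\alpha-\kappa_0\widehat\beta\bigr)
\]
as $T\to\infty$, where $(\widehat\alpha,\widehat\beta)$ is the MLE in the experiment \eqref{OU}--\eqref{CP}, taken under $\QQ_{w_0}$. For $w_0=0$, all moments converge.

The rates are optimal: no estimator of $\kappa$, $r$ or $\vartheta$ has error $o_\PP(T^{-n})$, $o_\PP(T^{-1})$ or $o_\PP(T^{-1})$, respectively, under $\PP_{\theta_T(w),T}$ for every $w$.
\end{Thm}

\proofstart
Write $\widehat\theta_T=\theta_T(\widehat w_T)$ with $\widehat w_T=(\widehat\alpha_T,\widehat\beta_T)$. Since $L_T(\widehat\theta_T)\ge0$, Lemma \ref{global} gives $|\widehat w_T|\le\zeta_T$. Tight maximizers of fields which converge in law locally uniformly, to a continuous field with a unique maximizer, converge to that maximizer, see \cite[Theorem 3.2.2]{VW}. The convergence is joint with that of the fields, because in any joint subsequential limit the point maximizes the field. By Theorem \ref{conv} and Lemma \ref{unique},
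\[
 \bigl(\widehat w_T,L_T(\theta_T(w_0))\bigr)\distr(\widehat w,L(w_0))\qquad\text{under }\PP_{\theta_0,T}.
\]
Le Cam's third lemma transfers the convergence to $\PP_{\theta_T(w_0),T}$. For the third coordinate, note that $T(\widehat\vartheta_T-\kappa_0)=(T^{1-n}\widehat\alpha_T-\kappa_0\widehat\beta_T)/\widehat r_T$. The moments converge because $|\widehat w_T|\le\zeta_T$ and $\widehat r_T$ is bounded away from zero.

If an estimator satisfies $T(\widetilde r_T-1)\to0$ in probability under $\PP_{\theta_0,T}$, then by contiguity it does so under $\PP_{\theta_T(0,1),T}$ as well. There its normalized error tends to $-1$. The same argument applies to $\vartheta$ with $w=(0,1)$, and to $\kappa$ with $w=(1,0)$.
\proofend

Part (i) of the next corollary gives a test of instability which does not require knowledge of the delay. For equation \eqref{point}, part (ii) extends the result of \cite{KK} to the boundary point $\vartheta r=-\pi/2$.

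\begin{Cor}
Suppose that $\theta_0$ is not exceptional. Under $\PP_{\theta_0,T}$ the following hold.

{\rm(i)} The likelihood ratio statistic $2\max_\theta L_T(\theta)-2\max_rL_T(\kappa_0,r)$ converges in law to $2\max_wL(w)-2\max_\beta L(0,\beta)$. The limit law depends on $a$ and $\kappa_0$, but not on the true delay $r_0$.

{\rm(ii)} If $\vartheta=\kappa_0$ is known, then the MLE $r_T^*$ of $r$ satisfies
\[
 T^n(r_T^*-1)\distr\argmax_{y\in\RR}L\bigl(\kappa_0y,\ \one_{\{n=1\}}y\bigr).
\]
\end{Cor}

\proofstart
By Lemma \ref{global}, the maximizers involved are tight in the variable $w$. So (i) follows from Theorem \ref{conv} and the time change of Section 2. In (ii), the point $(\kappa_0r,r)$ with $r=1+yT^{-n}$ is $\theta_T(\kappa_0y,T^{1-n}y)$, and we argue as for Theorem \ref{MLE}. If $n=1$ and $\sigma>0$, the limiting maximizer is unique by \cite[Lemma 2.6]{KP}, applied given the $\cW_\lambda$. Otherwise it is unique by strict concavity.
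\proofend

It remains to consider exceptional points. Define $e\in\cV$ by $e:=0$ in case (E1), and by the expansion $b(\kappa_0+\rho\delta,1+\delta)=\delta^2e+O(|\delta|^3)$ in case (E2). The linear term vanishes by \eqref{b}.

\begin{Thm}\label{exc}
Suppose that $\theta_0$ is exceptional and that $a$ has a square integrable density on $[-1,0)$. Then $\theta\mapsto g_\theta\in L^2[0,\infty)$ is continuously differentiable, and its derivative $\dot g$ at $\theta_0$ in the direction $(\rho,1)$ satisfies $I:=\|\dot g\|_2^2>0$. Under $\PP_{\theta_0,T}$,
\[
 \bigl(T^n(\widehat\kappa_T-\kappa_0-\rho(\widehat r_T-1)),\ \sqrt T(\widehat r_T-1)\bigr)
\]
converges in law, with all moments, to the almost surely unique maximizer of
\[
 \widetilde L(\alpha,\beta):=\ell\bigl(b_\infty(\alpha,0)+\beta^2e\bigr)+\beta\sqrt I\,\xi-\frac12I\beta^2,
\]
where $\xi$ is standard normal and independent of $\ell$. The second coordinate of this maximizer is almost surely non-zero.
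\end{Thm}

\proofstart
Let $\psi$ be the density, extended by zero. By \eqref{q}, the function $\int q(t+ru)\,a(\dd u)$ is absolutely continuous in $r$, with derivative
\[
 -\frac{t}{r^2}\,\psi\Bigl(-\frac tr\Bigr)+\int u\,q_1'(t+ru)\,a(\dd u).
\]
This depends continuously on $r$ as an element of $L^2[0,\infty)$. So $\theta\mapsto g_\theta$ is $C^1$, and $\|g_\theta-g_{\theta'}\|_2\le C|\theta-\theta'|$.

The kernel of the derivative of $b$ at $\theta_0$ is spanned by $(\rho,1)$. By \eqref{F}, the Laplace transform of $\dot g$ is therefore $((\rho-\kappa_0)A(z)+\kappa_0zA'(z))/h(z)$. If it vanished, $A$ would be a monomial. Being bounded on $\ii\RR$, it would be constant, and $a$ would be concentrated at $0$. Thus $I>0$, and $\theta\mapsto(b(\theta),g_\theta)$ has an injective derivative at $\theta_0$. Together with \eqref{ident} and the boundedness of $b$, this gives
\begin{equation}\label{sep2}
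 |b(\theta)|+\|g_\theta\|_2^2\ge c\,|\theta-\theta_0|^2,\qquad\theta\in\Theta .
\end{equation}

Put $\widetilde\theta_T(w):=(\kappa_0+\rho\beta T^{-1/2}+\alpha T^{-n},\,1+\beta T^{-1/2})$. By Lemma \ref{crit} and the differentiability of $g$, locally uniformly,
\[
 b_T(\widetilde\theta_T(w))\to b_\infty(\alpha,0)+\beta^2e,\qquad
 T\langle g_{\widetilde\theta_T(w)},g_{\widetilde\theta_T(w')}\rangle\to I\beta\beta' .
\]
At these points the right side of \eqref{sdN} is at most $C(|w-w'|+|w-w'|^\gamma)$. The proof of Theorem \ref{conv} used the form of \eqref{local} only through $\theta_T(w)\to\theta_0$, the limits \eqref{limits} and such an increment bound. Hence $L_T\circ\widetilde\theta_T$ converges in law to $\widetilde L$ in $C(K)$, for every compact $K$.

Lemma \ref{chain}, with $v=\sqrt T(\theta-\theta_0)$ and $H=1$, gives $|N_T(\theta)-\EE N_T(\theta)|\le\zeta_T(1+\sqrt T|\theta-\theta_0|)^{3/2}$. By \eqref{pre}, \eqref{sep2} and Young's inequality,
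\[
 L_T(\theta)\le\zeta_T-c\,(|b_T(\theta)|+T|\theta-\theta_0|^2).
\]
For $\theta=\widetilde\theta_T(w)$, Lemma \ref{crit} gives $T^nb_{\lambda,n}(\theta)=\alpha c_\lambda+O(T|\theta-\theta_0|^2)$. Therefore $L_T(\widetilde\theta_T(w))\le\zeta_T-c(|\alpha|+\beta^2)$.

Existence and uniqueness of the maximizer of $\widetilde L$ now follow as in the case $\sigma>0$ of Lemma \ref{unique}, and the convergence follows as in Theorem \ref{MLE}. Finally, $\max_\alpha\widetilde L(\alpha,\beta)$ is a polynomial in $\beta$ whose derivative at $0$ is $\sqrt I\,\xi\ne0$, so it is not maximal at $\beta=0$.
\proofend

Theorems \ref{MLE} and \ref{exc} together give the limit law of the MLE at every unstable point with $\vartheta\ne0$, whenever $a$ has either an atom or a square integrable density on $[-1,0)$.

\end{document}
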